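# On the Best Possible Tightness of Tractable Approximations of Chance Constrained LMIs at Inverse-Polynomial Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how conservative a polynomial time treatment of a chance constrained $m\times m$ linear matrix inequality (LMI) with Gaussian perturbations must be, when the decision vector ranges over a given polytope. At risk level $\epsilon=m^{-\alpha}$, with $\alpha>0$ fixed and $m$ large, the threshold for the tightness factor is exactly $\sqrt{1+1/\alpha}$. Every smaller factor is NP-hard to achieve, by convex approximation or by any other means. Every larger factor is achieved, with high probability, by a randomly generated system of LMIs of polynomial size. The hard LMIs are diagonal, and they also show that the factor $m$ lost in risk by the Bonferroni approximation cannot be reduced to $m^{1-\rho}$ for any fixed $\rho>0$, unless P = NP. At a fixed risk level, the Exponential Time Hypothesis rules out losing only a factor $o(\sqrt{\ln m})$ in the level of perturbations.

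## 1 The problem

We deal with the randomly perturbed LMI

$$A_{\xi,\sigma}(x)=A_0(x)+\sigma\sum_{i=1}^k\xi_iA_i(x)\succeq0,\qquad(1)$$

where

- $A_0(\cdot),\dots,A_k(\cdot)$ are symmetric $m\times m$ matrices depending affinely on $x$;
- $\xi\sim\mathcal N(0,I_k)$ (other laws appear in Section 2.4), and $\sigma>0$;
- $x$ ranges over a polytope $\mathcal X$, given by an explicit list of deterministic linear constraints. These constraints are part of the input but are not counted in $m$.

The *risk* of $x$ and the feasible set of the chance constraint are

$$p_\sigma(x)=\mathrm{Prob}\{A_{\xi,\sigma}(x)\not\succeq0\},\qquad \mathcal X[\sigma,\epsilon]=\{x:p_\sigma(x)\le\epsilon\}.$$

We write $Q(t)=\mathrm{Prob}\{\mathcal N(0,1)>t\}$. Recall that $Q(t)\le e^{-t^2/2}$ for $t\ge0$, and $Q(t)=e^{-(1+o(1))t^2/2}$ as $t\to\infty$.

Nemirovski [12] proposed to judge a tractable inner approximation of $\mathcal X[\sigma,\epsilon]$ by its *tightness factor*: a number $\kappa$ such that the approximation contains $\mathcal X[\kappa\sigma,\epsilon/\kappa]$. We want lower bounds that also cover random approximations, adaptive risk allocation and nonconvex methods, so we use a broader notion.

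**Definition 1** *Let $\kappa\ge1$ and $\epsilon',\epsilon\in(0,1)$ be functions of $m$. A $(\kappa,\epsilon',\epsilon)$-method is an algorithm which, given $\mathcal X$, $\sigma$ and the data of* (1)*, either returns a point of $\mathcal X\cap\mathcal X[\sigma,\epsilon]$, or correctly reports that $\mathcal X\cap\mathcal X[\kappa\sigma,\epsilon']$ is empty. A randomized method may fail with probability at most $1/3$.*

A tractable approximation with tightness factor $\kappa$ gives a $(\kappa,\epsilon/\kappa,\epsilon)$-method, by solving a convex feasibility problem (with the usual proviso on finite precision). Three known constructions serve as benchmarks.

- The amplified scenario approximation of [12, Proposition 1] is a randomized method with $\epsilon'=\epsilon$ and $\kappa=O(\sqrt{\ln(1/\epsilon)\ln(mk)})$.
- The approximation of Ben-Tal and Nemirovski [3], with the matrix moment bounds of So [16], has tightness factor $O(\sqrt{\ln(m/\epsilon)})$.
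- A diagonal LMI is a system $b_i(x)+\sigma a_i^T(x)\xi\ge0$, $i\le m$. Its *Bonferroni approximation* (see, e.g., [13]) is $b_i(x)\ge\sigma Q^{-1}(\epsilon/m)\|a_i(x)\|_2$, $i\le m$. This gives a $(1,\epsilon/m,\epsilon)$-method.

We ask which triples $(\kappa,\epsilon',\epsilon)$ are attainable in polynomial time when $\epsilon\ge m^{-O(1)}$. In this range the risk of a *given* $x$ can be estimated by simulation, so the difficulty lies in finding $x$.

## 2 The results

Informally, the boundary of what is attainable is $\kappa^2\ln(1/\epsilon')=\ln(m/\epsilon)$. All our lower bounds use the diagonal LMI

$$m^{-3}+(1+\sigma\xi_i)z_i(x)\ge0,\quad i=1,\dots,m,\qquad(2)$$

where the $z_i$ are linear forms mapping $\mathcal X$ into $[0,1]$. Here $k=m$, the rows are perturbed independently, and $A_0(x)\succ0$ on $\mathcal X$.

### 2.1 Inverse-polynomial risk

**Theorem 1** *Fix $\kappa\ge1$, $\beta>0$ and $\alpha\in[0,\beta]$ with*

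$$\kappa^2\beta<1+\alpha.$$

*Let $\epsilon'=m^{-\beta}$. Let $\epsilon=m^{-\alpha}$ if $\alpha>0$, and let $\epsilon\in(0,1)$ be any constant if $\alpha=0$. Unless* P = NP*, there is no deterministic polynomial time $(\kappa,\epsilon',\epsilon)$-method, even for constraints of the form* (2)*. Unless* NP ⊆ BPP*, there is no randomized one.*

Take $\kappa=1$ and $\alpha=0$. The theorem says that, even when some point of $\mathcal X$ has risk at most $m^{-0.99}$, it is NP-hard to find a point of risk at most $0.99$. More generally, the loss $m$ of the Bonferroni approximation cannot be lowered to $m^{1-\rho}$ for any fixed $\rho>0$.

Earlier hardness results in this direction concern exact solution. They cover chance constrained linear programs with finitely many scenarios [11], optimal allocation of risk in the Bonferroni approximation [19], and optimal scaling of the CVaR approximation [4].

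The closest inapproximability results concern the number of nonzero variables, or of violated relations, in a linear system. They are due to Arora, Babai, Stern and Sweedyk [2] and Amaldi and Kann [1]; see also Dinur and Safra [5]. The gaps obtained there are of the form $m^{o(1)}$. At inverse-polynomial risk, a factor $m^{o(1)}$ in risk is absorbed by a factor $1+o(1)$ in $\sigma$, so these gaps exclude no constant $\kappa>1$. Theorem 1 rests instead on a gap of $m^{\rho}$ against $m^{1-\rho}$, proved in Section 3.1.

### 2.2 Fixed risk

We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma [8]: for some $c>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{cN})$.

**Theorem 2** *Assume* ETH*. Fix $\epsilon\in(0,1)$, and let $\kappa=\kappa(m)\ge1$ and $\epsilon'=\epsilon'(m)\le\min[\epsilon,1/4]$ satisfy*

$$\kappa^2\ln(1/\epsilon')=o(\ln m).$$

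*Then there is no deterministic polynomial time $(\kappa,\epsilon',\epsilon)$-method, even for constraints of the form* (2)*. Under the randomized version of* ETH*, there is no randomized one.*

Thus, for fixed $\epsilon'=\epsilon\le1/4$ and $k=m$, the factor $O(\sqrt{\ln m})$ of [12, Proposition 1] has the best possible order under randomized ETH.

### 2.3 A matching approximation

The converse to Theorem 1 holds for all LMIs. Fix $\gamma\in(0,1]$ and $\epsilon\in(0,1/2]$, and put $\theta=\gamma\epsilon/(2m)$. Draw independent $\xi^1,\dots,\xi^S\sim\mathcal N(0,I_k)$. Let $\mathcal Y$ be the set of those $x$ for which there exist symmetric matrices $Y_1,\dots,Y_S$ with

$$Y_s\succeq0,\quad A_{\xi^s,(1+\gamma)\sigma}(x)+Y_s\succeq0\quad(s\le S),\qquad\frac1S\sum_{s=1}^SY_s\preceq\theta A_0(x).\qquad(3)$$

This is a sampled matrix version of the expected-violation constraints behind the CVaR approximation [13].

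**Theorem 3** *For $\delta\in(0,1)$ there is a sample size $S$, polynomial in $m,k,1/\gamma,1/\epsilon,\ln(2/\delta)$, such that with probability at least $1-\delta$*

$$\mathcal X\Big[(1+\gamma)\sigma,\frac{\gamma\epsilon}{4m}\Big]\subset\mathcal Y\subset\mathcal X[\sigma,\epsilon].\qquad(4)$$

*On this event, $\mathcal Y$ contains $\mathcal X[\kappa\sigma,\epsilon']$ whenever*

$$\epsilon'<1/2,\qquad\kappa\ge1+\gamma,\qquad\kappa\,Q^{-1}(\epsilon')\ge(1+\gamma)\,Q^{-1}\Big(\frac{\gamma\epsilon}{4m}\Big).\qquad(5)$$

Let $\epsilon=m^{-\alpha}$ and $\epsilon'=m^{-\beta}$, with $\kappa>1$ and $\kappa^2\beta>1+\alpha$. Then (5) holds for a small fixed $\gamma$ and all large $m$. Use this with $\beta=\alpha$, and use Theorem 1 with $\beta$ slightly larger than $\alpha$, so that $m^{-\beta}\le\epsilon/\kappa$ for large $m$. We obtain

**Corollary 1** *Fix $\alpha>0$ and let $\epsilon=m^{-\alpha}$.*

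(i) *If $\kappa>\sqrt{1+1/\alpha}$, then for a suitable $\gamma$ and all large $m$, system* (3) *has polynomial size and, with probability at least $1-\delta$, has tightness factor $\kappa$.*

(ii) *If $1\le\kappa<\sqrt{1+1/\alpha}$, there is no polynomial time $(\kappa,\epsilon/\kappa,\epsilon)$-method, even a randomized one, unless* NP ⊆ BPP.

At these risk levels, the first two benchmarks of Section 1 have factors of order at least $\ln m$ and $\sqrt{\ln m}$, respectively. The size of (3) is polynomial in $1/\epsilon$ rather than in $\ln(1/\epsilon)$, so we make no claim about the optimal factor for superpolynomially small $\epsilon$.

### 2.4 Two further consequences

**A.** The sufficient condition (13) of [12] is an upper bound on

$$\Lambda(x)=\Big(\sum_{i=1}^k\|A_0^{-1/2}(x)A_i(x)A_0^{-1/2}(x)\|^2\Big)^{1/2}.$$

(We use the spectral norm; on our instances it equals the largest eigenvalue used there.) The condition is nonconvex. Its convex substitute (15) in [12], taken with equal weights, bounds each term separately and loses at most a factor $\sqrt k$. This loss is essentially unavoidable: *for every fixed $\rho>0$, it is NP-hard to approximate $\min_{\mathcal X}\Lambda$ within a factor $k^{1/2-\rho}$.*

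**B.** The definition of tightness in [12] refers to the worst case over all independent zero mean $\xi_i$ with $\mathbf E\exp\{\xi_i^2/4\}\le\sqrt2$. *Theorems 1 and 2 remain true when $p_\sigma(x)$ is replaced by this worst-case risk.* Theorem 3 is claimed for Gaussian noise only.

## 3 The techniques

Call an index $i$ *active* at $x$ if $z_i(x)\ge m^{-2}$. The risk in (2) essentially counts the active indices. We first show that this count is very hard to minimize.

### 3.1 Sparse points of polytopes

**Proposition 1** *Fix $\rho\in(0,1/2)$. From a 3-CNF formula one can build, in deterministic polynomial time, a polytope $\mathcal X$ and linear forms $z_1,\dots,z_m:\mathcal X\to[0,1]$ such that:*

(i) *if the formula is satisfiable, some $x\in\mathcal X$ has $z(x)\in\{0,1\}^m$ with at most $m^\rho$ nonzero entries;*

(ii) *otherwise, every $x\in\mathcal X$ has at least $m^{1-\rho}$ active indices.*

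*The polytope has $O(m^{10})$ variables and constraints, with coefficients $0,\pm1$, and $m$ exceeds the number of clauses.*

We have not seen this statement in the literature. Its proof does not use the PCP theorem. It combines the local distributions of Sherali and Adams [14] with a tree of hash values. Expander-type graphs were used to create polynomial gaps by Umans [18], for problems at the second level of the polynomial hierarchy.

In outline, a point of $\mathcal X$ pretends to be a random satisfying assignment, together with hashes of its dyadic blocks. If every hash has few likely values, then one hash of a block almost determines the block. Climbing the tree, we find a single hash that almost determines the whole assignment, and we decode it.

The hash functions come from the following theorem.

**Fact** (Guruswami, Umans and Vadhan [7, Theorem 3.3]) *Let $q,h$ be powers of 2, and let $E$ be an irreducible polynomial of degree $N\ge2$ over $\mathbf F_q$. Identify $\mathbf F_q^N$ with the polynomials of degree less than $N$. For $y\in\mathbf F_q$ put*

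$$H^s_y(f)=(f_0(y),\dots,f_{s-1}(y))\in\mathbf F_q^s,\qquad f_j=f^{h^j}\bmod E.$$

*Then every $U\subset\mathbf F_q^N$ with $|U|\le h^s$ satisfies*

$$\sum_{y\in\mathbf F_q}|H_y^s(U)|\ge\big(q-(N-1)(h-1)s\big)|U|.$$

Since $h$ is a power of the characteristic, each $H^s_y$ is additive. A polynomial $E$ can be found deterministically in time polynomial in $N$ and $\ln q$ [15].

**Proof of Proposition 1.**

**1°. Parameters.** Fix an integer $r\ge9/\rho$. Let $N$ be the least power of 2 that is at least $2r$, the number of variables, and the number of clauses. Put

$$h=N^r,\qquad q=N^{r+6},\qquad\ell=h^r,\qquad\eta=N^{-4},\qquad m=(2N-1)q^{r+2}.$$

For $s\le N$ the Fact gives

$$\frac1q\sum_y|H^s_y(U)|\ge(1-\eta)|U|\qquad\text{whenever }|U|\le h^s.\qquad(6)$$

Write $H_y=H_y^{2r}$.

Let $Z$ be a random element of $\mathbf F_q^N$ with at most $\ell^2=h^{2r}$ possible values. We claim that there are maps $D_y$ from $\mathbf F_q^{2r}$ to the set of these values such that

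$$\frac1q\sum_y\mathrm{Prob}\{D_y(H_y(Z))\ne Z\}\le\eta.\qquad(7)$$

Indeed, let $\pi$ be the law of $Z$. Let $D_y(v)$ be a most probable value of $Z$ in $H_y^{-1}(v)$, or any value of $Z$ if there is none. With $U_t=\{f:\pi(f)>t\}$,

$$\mathrm{Prob}\{D_y(H_y(Z))=Z\}=\sum_v\max_{f:H_y(f)=v}\pi(f)=\int_0^1|H_y(U_t)|\,dt.$$

By (6), the average of this over $y$ is at least $(1-\eta)\int_0^1|U_t|\,dt=1-\eta$.

**2°. The polytope.** The set $\{1,\dots,N\}$ has $2N-1$ dyadic intervals. Introduce the following *registers*:

- bits $b_1,\dots,b_N$;
- a register $V_{I,y}$ with values in $\mathbf F_q^{2r}$, for each dyadic interval $I$ and each $y\in\mathbf F_q$.

With $e_i$ the basic vectors of $\mathbf F_q^N$, consider the following *relations*:

- every clause of the formula holds for the bits $b_i$;
- $V_{\{i\},y}=H_y(b_ie_i)$;
- $V_{I,y}=V_{I',y}+V_{I'',y}$, where $I',I''$ are the two halves of $I$.

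The vector $x$ has a coordinate $x_a$ for each assignment $a$ of values to at most five registers. The polytope $\mathcal X$ is given by the constraints:

- $x\ge0$ and $x_\emptyset=1$;
- $x_a=0$ if $a$ assigns all the registers of some relation and violates it;
- $x_a=\sum_vx_{a\cup\{R=v\}}$ if $a$ assigns at most four registers and $R$ is not one of them.

There are at most $2Nq^{2r+1}\le m^2$ register-value pairs, so there are $O(m^{10})$ variables and constraints.

A point $x\in\mathcal X$ specifies a joint distribution for every set of at most five registers, and these distributions have consistent marginals. An event that depends on at most five registers therefore has a well defined probability, denoted $\mathbf P$. *The union bound is valid for $\mathbf P$ whenever the events in it together involve at most five registers.* We use it only in this way.

Regard $\mathbf F_q^{2r}$ as a subset of $\mathbf F_q^N$ by padding with zeros. Our $m$ linear forms are

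$$z_{I,y,y',w}(x)=\mathbf P\{H^r_{y'}(V_{I,y})=w\},\qquad y,y'\in\mathbf F_q,\quad w\in\mathbf F_q^r.$$

**3°. Satisfiable formulas.** Let $b$ be a satisfying assignment, and set $V_{I,y}=H_y(\sum_{i\in I}b_ie_i)$. By additivity all relations hold, so we get a 0/1 point of $\mathcal X$. The number of nonzero forms at this point is $(2N-1)q^2\le q^3\le m^{3/r}\le m^\rho$. This proves (i).

**4°. Decoding.** Fix $x\in\mathcal X$. Call a value $v$ of $V_{I,y}$ *heavy* if $\mathbf P\{V_{I,y}=v\}\ge m^{-2}$. The other values have total probability at most $q^{2r}m^{-2}\le\eta$. We prove:

(∗) *If every $V_{I,y}$ has at most $\ell$ heavy values, then the formula is satisfiable.*

Let $d_0=0$ and $d_{j+1}=4d_j+2\eta$, so that $d_j\le4^j\eta$. For each dyadic $I$ with $|I|=2^j$ we construct a register $R_I$ and a function $X_I$ of this one register. Its values are 0/1 vectors in $\mathbf F_q^N$ supported on $I$, and

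$$\begin{array}{ll}(a)&X_I\text{ takes at most }\ell\text{ values};\\[2pt](b)&\frac1q\sum_y\mathbf P\{H_y(X_I)\ne V_{I,y}\}\le d_j;\\[2pt](c)&\mathbf P\{(X_I)_i\ne b_i\}\le d_j\quad\text{for all }i\in I.\end{array}\qquad(8)$$

For $I=\{i\}$, take $R_I=b_i$ and $X_I=b_ie_i$.

Suppose (8) holds for the halves $I',I''$ of $I$, each of length $2^j$. The sum $Z=X_{I'}+X_{I''}$ is a function of two registers. It is thus a genuine random vector, with at most $\ell^2$ values. For each $y$, apply additivity and the union bound on the five registers $R_{I'},R_{I''},V_{I',y},V_{I'',y},V_{I,y}$. Averaging over $y$ gives

$$\frac1q\sum_y\mathbf P\{H_y(Z)\ne V_{I,y}\}\le2d_j.\qquad(9)$$

Take the maps $D_y$ of (7) for this $Z$. By (7) and (9), some $y_*$ satisfies

$$\mathbf P\{D_{y_*}(V_{I,y_*})\ne Z\}\le2d_j+\eta.$$

Put $R_I=V_{I,y_*}$ and fix one of its heavy values $v_0$. Define $X_I=D_{y_*}(R_I)$ when $R_I$ takes a heavy value, and $X_I=D_{y_*}(v_0)$ otherwise. Then (8.a) holds, and

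$$\mathbf P\{X_I\ne Z\}\le2d_j+2\eta.\qquad(10)$$

Combining (9) and (10) on the registers $R_I,R_{I'},R_{I''},V_{I,y}$ bounds the average in (8.b) by $4d_j+2\eta=d_{j+1}$. Combining (10) with (8.c) for the halves, on the registers $R_I,R_{I'},R_{I''},b_i$, bounds the probability in (8.c) by $3d_j+2\eta\le d_{j+1}$. This completes the induction.

For $I=\{1,\dots,N\}$, the bound in (8.c) is at most $N^2\eta=N^{-2}$. Consider $R_I$ together with the three bits of a clause. These bits satisfy the clause with probability 1, so $X_I$ violates it with probability at most $3N^{-2}$. The events "$X_I$ violates a given clause" all depend on the single register $R_I$. Their union therefore has probability at most $3/N<1$. Some value of $X_I$ satisfies every clause, which proves (∗).

**5°. Unsatisfiable formulas.** By (∗), for every $x\in\mathcal X$ some register $V_{I,y}$ has a set $U$ of $\ell=h^r$ heavy values. Every index $(I,y,y',w)$ with $w\in H^r_{y'}(U)$ is active. By (6) with $s=r$, there are at least $(1-\eta)q\ell\ge\ell$ such indices. Finally, $m\le q^{r+3}=N^{(r+3)(r+6)}$, whence

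$$\ell=N^{r^2}\ge m^{(1-3/r)(1-6/r)}\ge m^{1-\rho}.$$

This proves (ii). ∎

### 3.2 Supports of bounded size

For Theorem 2, the good solution must have a bounded number of nonzero forms. The following construction puts the fingerprinting idea of Karthik, Laekhanukit and Manurangsi [9] into linear programming form.

**Proposition 2** *Fix an integer $g\ge2$. From a 3-CNF formula with $N\ge N_0(g)$ clauses one can build a polytope $\mathcal X$ and $m=g\,8^{\lceil N/g\rceil}$ linear forms $z_i:\mathcal X\to[0,1]$ such that:*

(i) *if the formula is satisfiable, some $x\in\mathcal X$ has $z(x)\in\{0,1\}^m$ with $g$ nonzero entries;*

(ii) *otherwise, every $x\in\mathcal X$ has at least $m^{1/(7g^2)}$ active indices.*

*The construction takes time $2^{O(1)N/g}$, where $O(1)$ is an absolute constant.*

**Proof.** Split the clauses into $g$ groups of at most $\lceil N/g\rceil$ each. Let $\Omega_j$ be the set of assignments to the variables of group $j$ that satisfy this group. Put $q=2^{\lceil N/g^3\rceil}$.

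For a pair $e=\{j,j'\}$ and $a\in\Omega_j$, list in a fixed order the values that $a$ gives to the variables shared by groups $j$ and $j'$. Let $f_{e,a}$ be the polynomial over $\mathbf F_q$ with these coefficients. Its degree is less than $3N$.

A point of $\mathcal X$ consists of distributions $\mu_j$ on $\Omega_j$ and, for each $y\in\mathbf F_q$, a distribution $\nu_y$ on arrays $w=(w_e)$ of field elements indexed by the pairs. We require, for all $j$ and $y$, that $(w_e)_{e\ni j}$ under $\nu_y$ have the same law as $(f_{e,a}(y))_{e\ni j}$ under $a\sim\mu_j$. These are linear constraints, of total size $2^{O(1)N/g}$. The forms $z_i$ are the numbers $\mu_j(a)$, supplemented with zero forms to make $m$ in all.

A satisfying assignment gives point masses, which proves (i).

Now suppose that $x\in\mathcal X$ has $L$ active indices, with $3NL^2<q$. Then some $y$ is not a root of any nonzero difference $f_{e,a}-f_{e,a'}$, where $e=\{j,j'\}$ and $a\in\Omega_j$, $a'\in\Omega_{j'}$ are active. Draw $w\sim\nu_y$. Then draw each $a_j$ from $\mu_j$ conditioned on $f_{e,a_j}(y)=w_e$ for all $e\ni j$.

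Each $a_j$ has law $\mu_j$, so all of them are active with probability at least $1-m\cdot m^{-2}>0$. In that event they agree on all shared variables, by the choice of $y$, and the formula is satisfiable.

Hence an unsatisfiable formula forces $L\ge\sqrt{q/(3N)}=m^{1/(6g^2)-o(1)}$, which proves (ii). ∎

### 3.3 From supports to risks

If $z_i(x)=0$, row $i$ of (2) is never violated. Otherwise it is violated exactly when $\xi_i<-(1+m^{-3}/z_i(x))/\sigma$. Since the rows are independent,

$$\begin{array}{lll}(a)&\text{at most }K\text{ nonzero forms}&\Rightarrow\ p_{\kappa\sigma}(x)\le K\,Q\big(1/(\kappa\sigma)\big);\\[3pt](b)&\text{at least }L\text{ active indices}&\Rightarrow\ p_\sigma(x)\ge1-\exp\{-L\,Q((1+1/m)/\sigma)\}.\end{array}\qquad(11)$$

**Proof of Theorem 1.** Choose $\omega$ with $\kappa^2\beta<\omega<1+\alpha$, and then a positive $\rho<\min[\omega/\kappa^2-\beta,\ 1+\alpha-\omega,\ 1/2]$. Apply Proposition 1, and take a rational $\sigma$ with $\sigma^{-2}=(2\omega+o(1))\ln m$. By repeating clauses we may assume that $m$ is large.

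If the formula is satisfiable, (11.a) gives a point $x\in\mathcal X$ with

$$p_{\kappa\sigma}(x)\le m^{\rho-\omega/\kappa^2+o(1)}\le\epsilon'.$$

A $(\kappa,\epsilon',\epsilon)$-method must then return a point. If the formula is unsatisfiable, (11.b) gives, for all $x\in\mathcal X$,

$$p_\sigma(x)\ge1-\exp\{-m^{1-\rho-\omega-o(1)}\}>\epsilon,$$

because $1-\rho-\omega>-\alpha$. The method then cannot return a point. So it decides satisfiability. ∎

**Proof of Theorem 2.** Fix $g$, apply Proposition 2, and take $\sigma^{-2}=(1+o(1))\ln m/(4g^2)$. If the formula is unsatisfiable, every $x\in\mathcal X$ has

$$p_\sigma(x)\ge1-\exp\{-m^{1/(7g^2)-1/(8g^2)-o(1)}\}>\epsilon$$

for large $m$. If it is satisfiable, some $x\in\mathcal X$ has

$$p_{\kappa\sigma}(x)\le g\exp\Big\{-(1+o(1))\frac{\ln m}{8g^2\kappa^2}\Big\}.$$

This is at most $\epsilon'$ for large $m$, since $\kappa^2\ln(1/\epsilon')=o(\ln m)$ and $\epsilon'\le1/4$.

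A method whose running time is a polynomial of degree $C$ would thus decide satisfiability in time $2^{O(1)CN/g}$. For large $g$ this contradicts ETH. ∎

Neither proof depends on exact zeros. A row with $|z_i(x)|\le m^{-4}$ is violated at level $\kappa\sigma$ only if $|1+\kappa\sigma\xi_i|>m$, which has superpolynomially small probability.

**Proof of 2.4.A.** For (2) we have $\Lambda^2(x)=\sum_i\big(z_i(x)/(z_i(x)+m^{-3})\big)^2$. We may assume $\rho<1/2$; apply Proposition 1 with $\rho/2$ in place of $\rho$. In the satisfiable case $\min_{\mathcal X}\Lambda\le m^{\rho/4}$. In the unsatisfiable case $\Lambda\ge\frac12m^{1/2-\rho/4}$ on $\mathcal X$. The ratio of these bounds exceeds $k^{1/2-\rho}$ for large $k=m$. ∎

**Proof of 2.4.B.** Every admissible law has $\mathrm{Prob}\{\xi_i<-t\}\le\sqrt2\,e^{-t^2/4}$. Conversely, put mass $\frac15e^{-(t+1)^2/4}$ at each of the points $\pm(t+1)$, and the rest at 0. This law is admissible, since $1+\frac25<\sqrt2$.

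So for the worst-case risk, (11.a) holds with $\sqrt2e^{-t^2/4}$ in place of $Q(t)$, and (11.b) holds with $\frac15e^{-(t+1)^2/4}$ in place of $Q(t)$. Both proofs go through after dividing $\sigma$ by $\sqrt2+o(1)$. ∎

### 3.4 Scenarios with matrix slacks

We use two known results.

*Dilation* (Landau and Shepp [10]; a variant appears in [12, Section 3.2]). If $B\subset\mathbf R^k$ is closed and convex, $a>0$, and $\mathrm{Prob}\{\xi\notin B\}\le Q(a)$, then

$$\mathrm{Prob}\{\xi\notin tB\}\le Q(ta)\qquad\text{for all }t\ge1.\qquad(12)$$

*Uniform convergence.* Let $\mathcal B$ be the family of all sets $\{\xi:C_0+\sum_i\xi_iC_i\succeq0\}$ with symmetric $m\times m$ matrices $C_i$. It has at most $(k+1)m^2$ real parameters. Membership is decided by the signs of the $m$ nonleading coefficients of the characteristic polynomial, which have degree at most $2m$ in $(C,\xi)$. By [6], the VC dimension of $\mathcal B$ is $O(km^2\ln(2m))$. Hence [17], with probability at least $1-\delta/2$, the sample frequency of every $B\in\mathcal B$ differs from its probability by at most

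$$\Delta=O(1)\sqrt{\big(km^2\ln(2m)+\ln(2/\delta)\big)/S}.$$

**Proof of Theorem 3.** By Gaussian concentration, with probability at least $1-\delta/2$ all the $\xi^s$ have Euclidean norm at most $T=\sqrt k+\sqrt{2\ln(2S/\delta)}$. Choose $S$ so that $\Delta T\le\theta/2$; a polynomial $S$ suffices. Assume from now on that both events occur.

**1°. The right inclusion in (4).** Let $x,Y_1,\dots,Y_S$ satisfy (3), and write $A_0=A_0(x)$. Then $A_0\succeq0$, and the range of each $Y_s$ lies in that of $A_0$. Put $y_s=\mathrm{Tr}(A_0^+Y_s)$, where $A_0^+$ is the pseudoinverse. We have

$$Y_s\preceq y_sA_0,\qquad\frac1S\sum_sy_s\le\theta m=\frac{\gamma\epsilon}2.$$

So $y_s\le\gamma$ for all but a fraction $\epsilon/2$ of the indices $s$. For these indices,

$$(1+\gamma)A_{\xi^s,\sigma}(x)=A_{\xi^s,(1+\gamma)\sigma}(x)+\gamma A_0\succeq0.$$

Uniform convergence gives $p_\sigma(x)\le\epsilon/2+\Delta\le\epsilon$.

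**2°. The left inclusion in (4).** Let $p_{(1+\gamma)\sigma}(x)\le\theta/2$. Put $a=Q^{-1}(\theta/2)$, so that $a\ge Q^{-1}(1/8)>1$, and put $B=\{\xi:A_{\xi,(1+\gamma)\sigma}(x)\succeq0\}$.

The set $B$ contains the ball of radius $a$ about the origin. Otherwise a half-space of probability greater than $Q(a)$ would miss $B$. Hence $A_0(x)\succeq0$, and the Minkowski function $\psi$ of $B$ satisfies $\psi(\xi^s)\le T$.

The matrices $Y_s=\max[\psi(\xi^s)-1,0]\,A_0(x)$ satisfy the first two constraints in (3). The sets $tB$ belong to $\mathcal B$, so (12) gives

$$\frac1S\sum_s\max[\psi(\xi^s)-1,0]=\int_1^T\frac{\#\{s:\xi^s\notin tB\}}S\,dt\le\int_1^\infty Q(ta)\,dt+\Delta T.$$

Since $Q(u)\le-Q'(u)/u$ for $u>0$, the last integral is at most $Q(a)/a^2\le\theta/2$. The right hand side is thus at most $\theta$. The third constraint in (3) holds, and $x\in\mathcal Y$.

**3°. The last claim.** Let (5) hold, and let $x\in\mathcal X[\kappa\sigma,\epsilon']$. Apply (12) to $\{\xi:A_{\xi,\kappa\sigma}(x)\succeq0\}$ with $t=\kappa/(1+\gamma)$. This gives

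$$p_{(1+\gamma)\sigma}(x)\le Q\big(t\,Q^{-1}(\epsilon')\big)\le\frac{\gamma\epsilon}{4m},$$

so $x\in\mathcal Y$ by (4). ∎
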